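# $H^\infty$ Optimality of the LMS Algorithm via Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short geometric proof of the theorem of Hassibi, Sayed and Kailath on the $H^\infty$ optimality of the LMS and normalized LMS algorithms. For exciting inputs $h_i$, the theorem says that normalized LMS minimizes the worst-case energy gain from the disturbances to the *filtered* errors. If the learning rate also satisfies $\mu|h_i|^2\le 1$ for all $i$, then LMS does the same for the *predicted* errors. In both cases the minimum is one. The proof treats the noise samples as additional unknowns, so that each observation becomes an exact linear equation. Normalized LMS is then the orthogonal projection onto the solutions of that equation, and LMS is an over-relaxed projection. Both energy bounds are the statement that such a step does not lengthen the error vector. No Riccati equation, energy identity or telescoping sum is needed to prove optimality. A separate substitution confirms that the two algorithms are the central filters (for LMS, when $\mu|h_i|^2<1$ for all $i$).

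## 1 Introduction

The LMS algorithm of Widrow and Hoff [1] was designed as an inexpensive substitute for least squares. Hassibi, Sayed and Kailath [2] discovered that it solves a different problem exactly. When the inputs are exciting and the learning rate is small enough, no predictor has a smaller worst-case ratio of error energy to disturbance energy. They proved a companion result for normalized LMS and the filtered errors.

The main proof in [2] specializes the general theory of state-space $H^\infty$ estimation. The appendix of [2] gives a more elementary argument. For each algorithm, two suitably arranged equations are squared and combined so that their cross terms cancel. A term of known sign is dropped from the resulting identity, and the inequalities are summed over time. Sayed and Rupp [3, 4] developed such local energy relations through the Cauchy–Schwarz inequality and through lossless and contractive maps. Azizan and Hassibi [5] extended the identity to mirror descent. Their presentation of the LMS case, which follows the appendix of [2], is the simplest earlier proof known to us.

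In this paper we replace these calculations by a change of unknowns. If the noise is estimated together with the weights, there is no noise left in the problem, and both algorithms become Kaczmarz's method [6] for a consistent linear system. The squared length of the initial error in this system is the disturbance energy. The final error contains the filtered or predicted errors among its coordinates. It therefore suffices to know that a relaxed projection does not increase length.

Giving each equation its own extra unknown is an old device. Herman, Lent and Hurwitz [7] used it with Kaczmarz's method to solve regularized least-squares problems (see [8] for later work). Freund and Schapire [9] used it to bound the mistakes of the perceptron on inseparable data. Crammer et al. [10] used it for passive-aggressive algorithms, whose relaxed regression update includes normalized LMS. The projection view of normalized LMS is thus not new. What we add, and have not found elsewhere, is the observation that ordinary LMS is an over-relaxed step for the *same* system, and that in both cases the errors in the extra unknowns are exactly those of the $H^\infty$ criterion.

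Sec. 2 states the problem, and Sec. 3 introduces the noise-free system. Sec. 4 proves the main result of [2] (Theorems 5 and 6 there), without using any result of that paper. Sec. 5 collects two further consequences and Sec. 6 concludes.

## 2 Adaptive Filtering

We observe

$$d_i=h_iw+v_i,\qquad i\ge 0, \tag{1}$$

where the $h_i\in\mathbb C^{1\times n}$ are known, while the weight vector $w\in\mathbb C^n$ and the noise samples $v_i\in\mathbb C$ are unknown. We write $*$ for the conjugate transpose and $|\cdot|$ for the Euclidean norm. An initial guess $\hat w_{|-1}$ and a number $\mu>0$ are fixed throughout.

### 2.1 The Two Algorithms

The LMS algorithm is

$$\hat w_{|i}=\hat w_{|i-1}+\mu h_i^*(d_i-h_i\hat w_{|i-1}), \tag{2}$$

and the normalized LMS algorithm is

$$\hat w_{|i}=\hat w_{|i-1}+\frac{\mu h_i^*}{1+\mu|h_i|^2}(d_i-h_i\hat w_{|i-1}). \tag{3}$$

### 2.2 The $H^\infty$ Problem

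An *a posteriori estimator* is any rule, linear or not, that forms an estimate $\hat z_i$ of $h_iw$ from $d_0,\dots,d_i$ and the known inputs. It is an *a priori estimator* if $\hat z_i$ does not depend on $d_i$. The errors $h_iw-\hat z_i$ are called *filtered* in the first case and *predicted* in the second. The *gain*, or $H^\infty$ norm, of an estimator is the number $\gamma\in[0,\infty]$ given by

$$\gamma^2=\sup_{w,v}\ \frac{\sum_{i\ge0}|h_iw-\hat z_i|^2}{\mu^{-1}|w-\hat w_{|-1}|^2+\sum_{i\ge0}|v_i|^2}. \tag{4}$$

The denominator is the *disturbance energy*, and the supremum is over all $w$ and $v$ for which it is finite and nonzero.

**Problem 1 ($H^\infty$ Adaptive Filtering)** *Determine the infimum $\gamma_{f,opt}$ of the gain over all a posteriori estimators and the infimum $\gamma_{p,opt}$ over all a priori estimators, and find estimators that attain them.*

## 3 An Equivalent Noise-Free Problem

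Fix a horizon $N$, and set

$$x=\operatorname{col}(\mu^{-1/2}w,\ v_0,\dots,v_N),\qquad a_i=\begin{bmatrix}\mu^{1/2}h_i&\delta_i\end{bmatrix},$$

where $\delta_i$ is the unit row vector that selects $v_i$. Then (1) reads $d_i=a_ix$, and $|a_i|^2=1+\mu|h_i|^2$. We pass once through these exact equations with Kaczmarz's iteration, using real step sizes $\alpha_i$:

$$\hat x_i=\hat x_{i-1}+\alpha_ia_i^*(d_i-a_i\hat x_{i-1}),\qquad \hat x_{-1}=\operatorname{col}(\mu^{-1/2}\hat w_{|-1},\ 0,\dots,0). \tag{5}$$

Step $i$ changes only the weight block and the $i$-th noise entry, which is zero until then. Hence $\hat x_i=\operatorname{col}(\mu^{-1/2}\hat w_{|i},\ \hat v_0,\dots,\hat v_i,\ 0,\dots,0)$, where

$$\hat w_{|i}=\hat w_{|i-1}+\alpha_i\mu h_i^*(d_i-h_i\hat w_{|i-1}),\qquad \hat v_i=\alpha_i(d_i-h_i\hat w_{|i-1}). \tag{6}$$

These recursions are causal and do not involve $N$.

**Lemma 1 (Relaxed Projections)** *If $0\le\alpha_i|a_i|^2\le2$ for all $i$, then the estimator $\hat z_i=d_i-\hat v_i$ has gain at most one.*

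**Proof:** Since $d_i=a_ix$, (5) gives

$$x-\hat x_i=(I-\alpha_ia_i^*a_i)(x-\hat x_{i-1}).$$

This matrix multiplies $a_i^*$ by $1-\alpha_i|a_i|^2\in[-1,1]$ and fixes every vector orthogonal to $a_i^*$, so it does not increase length. Therefore $|x-\hat x_N|^2\le|x-\hat x_{-1}|^2$, that is,

$$\mu^{-1}|w-\hat w_{|N}|^2+\sum_{i=0}^N|v_i-\hat v_i|^2\ \le\ \mu^{-1}|w-\hat w_{|-1}|^2+\sum_{i=0}^N|v_i|^2. \tag{7}$$

Now note that $h_iw-\hat z_i=\hat v_i-v_i$, and let $N\to\infty$. ∎

## 4 Main Result

The matching lower bound needs the hypothesis on the inputs made in [2].

**Definition 1 (Exciting Inputs)** *The sequence $\{h_i\}$ is exciting if $\sum_{i\ge0}|h_i|^2=\infty$.*

We use a disturbance that hides itself from the estimator. It appears in [2, Sec. 5.1] as motivation, on the supposition that the estimator then keeps its initial guess. Taking it with both signs, as in any two-point minimax argument, removes the need for that supposition.

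**Lemma 2 (Lower Bound)** *If the inputs are exciting, every a posteriori estimator, and hence every a priori estimator, has gain at least one.*

**Proof:** Since $n$ is finite, some unit coordinate vector $u$ satisfies $S_N=\sum_{i=0}^N|h_iu|^2\to\infty$. Consider the two disturbances

$$w=\hat w_{|-1}\pm u,\qquad v_i=\mp h_iu\ \ (i\le N),\qquad v_i=0\ \ (i>N). \tag{8}$$

Each has energy $\mu^{-1}+S_N$. Up to time $N$ they give the same observations, and hence the same estimates. Their error vectors over this period thus differ by $2(h_0u,\dots,h_Nu)$, so one of the two has squared length at least $S_N$. It follows that $\gamma^2\ge S_N/(\mu^{-1}+S_N)$, which tends to one. ∎

It remains to choose the step sizes.

### 4.1 The Normalized LMS Algorithm

**Theorem 1 (Normalized LMS)** *If the inputs are exciting, then $\gamma_{f,opt}=1$ for every $\mu>0$. This value is attained by $\hat z_i=h_i\hat w_{|i}$, with $\hat w_{|i}$ given by (3).*

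**Proof:** Take $\alpha_i=1/|a_i|^2$, so that the weight recursion in (6) is (3). Step (5) is then the orthogonal projection onto the $i$-th equation, so $d_i=a_i\hat x_i=h_i\hat w_{|i}+\hat v_i$. Thus $d_i-\hat v_i=h_i\hat w_{|i}$, and Lemmas 1 and 2 apply. ∎

### 4.2 The LMS Algorithm

**Theorem 2 (LMS)** *If the inputs are exciting and $\mu|h_i|^2\le1$ for all $i$, then $\gamma_{p,opt}=1$. This value is attained by $\hat z_i=h_i\hat w_{|i-1}$, with $\hat w_{|i}$ given by (2).*

**Proof:** Take $\alpha_i=1$, so that (6) gives (2) and $d_i-\hat v_i=h_i\hat w_{|i-1}$. Since $\alpha_i|a_i|^2=1+\mu|h_i|^2\le2$, Lemmas 1 and 2 apply. ∎

The hypothesis $\mu<\inf_i 1/|h_i|^2$ of [2] implies $\mu|h_i|^2<1$ for all $i$, so it is covered here and in Theorem 3 below.

### 4.3 The Central Filters

Problem 1 is now solved. The theorems of [2] also identify (2) and (3) as the *central* filters. These are defined by explicit formulas, so the identification is a matter of substitution, and it is essentially the same here as in [2].

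For the model (1) and a level $\gamma$, put $C_i=\operatorname{col}(h_i,h_i)$, $P_0=\mu I$, and

$$R_i=\operatorname{diag}(-\gamma^2,1)+C_iP_iC_i^*,\qquad P_{i+1}=P_i-P_iC_i^*R_i^{-1}C_iP_i.$$

By definition, the central filters use the update

$$\hat w_{|i}=\hat w_{|i-1}+\frac{Q_ih_i^*}{1+h_iQ_ih_i^*}(d_i-h_i\hat w_{|i-1}). \tag{9}$$

The a posteriori filter has $Q_i=P_i$ and output $h_i\hat w_{|i}$. The a priori filter has $Q_i=(P_i^{-1}-\gamma^{-2}h_i^*h_i)^{-1}$ and output $h_i\hat w_{|i-1}$.

**Theorem 3 (Central Filters)** *At level $\gamma=1$, the central a posteriori filter is normalized LMS. If $\mu|h_i|^2<1$ for all $i$, the central a priori filter at this level is LMS.*

**Proof:** Suppose $P_i=\mu I$ and write $s=\mu|h_i|^2$. Then

$$R_i=\begin{bmatrix}s-1&s\\ s&s+1\end{bmatrix},\qquad R_i^{-1}=\begin{bmatrix}-1-s&s\\ s&1-s\end{bmatrix}.$$

The entries of $R_i^{-1}$ sum to zero, so $C_i^*R_i^{-1}C_i=0$. By induction, $P_i=\mu I$ for all $i$. With $Q_i=\mu I$, (9) is (3). With $Q_i=(\mu^{-1}I-h_i^*h_i)^{-1}$ we have $Q_ih_i^*=\mu h_i^*/(1-s)$ and $1+h_iQ_ih_i^*=1/(1-s)$, so (9) is (2). ∎

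### 4.4 Discussion

The earlier elementary proof for LMS rests on finding and verifying the identity

$$\mu^{-1}|\tilde w_{|i-1}|^2+|v_i|^2=\mu^{-1}|\tilde w_{|i}|^2+|h_i\tilde w_{|i-1}|^2+(1-\mu|h_i|^2)\,|d_i-h_i\hat w_{|i-1}|^2,$$

where $\tilde w_{|i}=w-\hat w_{|i}$. For normalized LMS, the appendix of [2] first rewrites the update in implicit form and then derives a second identity.

Both identities compute the exact amount by which a step of (5) shortens the error. The proof above never needs this amount. It expands no squares and cancels no cross terms, and one linear recursion serves for both algorithms. Inequality (7) also retains the terminal weight error, as do the bounds in [2, Appendix] and [5].

The geometry also explains the statement of the theorem. The criterion (4) is the natural one because its denominator is the squared initial error of (5) and its numerator is part of the squared final error. The condition $\mu|h_i|^2\le1$ is the classical bound of $2$ on a relaxation parameter, with one unit taken up by the noise coordinate.

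## 5 Further Remarks

**A Family of Optimal Filters**

For exciting inputs, Lemmas 1 and 2 show that every fixed choice of step sizes $\alpha_i\in[0,2/|a_i|^2]$ gives an optimal a posteriori estimator, namely

$$\hat z_i=(1-\alpha_i)d_i+\alpha_ih_i\hat w_{|i-1}.$$

The left endpoint gives the estimator $\hat z_i=d_i$ discussed in [2, Sec. 6.1]. The midpoint gives normalized LMS, and the right endpoint makes (5) a reflection. The only step size for which $\hat z_i$ does not depend on $d_i$ is $\alpha_i=1$. The demand for a predictor therefore leads directly to LMS.

**Necessity of the Bound on the Learning Rate**

Suppose that $\mu|h_k|^2>1$ for some $k$. In (8), take $u=h_k^*/|h_k|$ and $N=k-1$, with $S_{-1}=0$. An a priori estimator makes the same estimates for both disturbances through time $k$. The argument of Lemma 2 then gives

$$\gamma^2\ge\frac{S_{k-1}+|h_k|^2}{S_{k-1}+\mu^{-1}}>1.$$

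Thus no a priori estimator has gain one, and the condition on $\mu$ in Theorem 2 cannot be weakened.

## 6 Conclusion

Once the noise samples are counted among the unknowns, normalized LMS is a projection method and LMS is an over-relaxed one. For exciting inputs, and with $\mu|h_i|^2\le1$ in the case of LMS, their $H^\infty$ optimality follows from two facts. A relaxed projection does not increase length, and no estimator can distinguish two disturbances that produce the same data.
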